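# Generalization bounds for parametrized quantum circuits from the spectral volume of the encoding

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard encoding-dependent generalization bounds for parametrized quantum circuits (PQCs) count the frequencies that the encoding makes accessible. We show that generalization is governed by a volume, which can be exponentially smaller than this count. Let $\Lambda\subset\mathbb R^d$ be the set of sums of eigenvalues of the encoding Hamiltonians, and let $V$ be the volume of $\Lambda+[0,1]^d$. For fixed data dimension $d$ and every encoding strategy, with arbitrary real spectra, the worst-case generalization gap from $m$ samples is $\Theta(\min\{1,\sqrt{V/m}\})$ when the trainable gates are unrestricted. The minimax excess risk has the same order. For integer frequencies the constants are independent of $d$. For arbitrary spectra and growing $d$, polynomially many samples suffice if and only if $V$ is polynomial. In particular, at fixed $d$, any $N$ encoding Hamiltonians of bounded norm give a gap $O(N^{d/2}/\sqrt m)$, even if they are non-local, all different, and trained on the data.

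## 1 Introduction

Parametrized quantum circuits are among the most widely studied models in quantum machine learning. To process classical data, a circuit needs gates that depend on the input. These encoding gates may be interleaved with the trainable ones, an arrangement known as data re-uploading [2]. Their spectra determine a finite set $\Omega$ of frequencies, and every function computed by the circuit is a trigonometric sum over $\Omega$ [3, 4].

Caro, Gil-Fuster, Meyer, Eisert and Sweke [1] used this representation to prove that the encoding alone limits overfitting. For integer frequencies, they bound the generalization gap by $\tilde O(\sqrt{|\Omega|/m})$, whatever the trainable gates are. For $N$ different encoding gates on $\kappa$ qubits each, this gives $\tilde O(2^{\kappa N}/\sqrt m)$. They leave open whether such strategies admit better bounds, and their extension to non-integer frequencies is conditional on a conjecture.

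In this work, we determine the correct dependence on the encoding. It differs from a frequency count in two ways. First, the relevant spectrum is that of the amplitudes. This is a set $\Lambda$ whose difference set is $\Omega$. Second, on the data domain $[0,2\pi)^d$, all elements of $\Lambda$ in a unit cube count essentially once. Both effects are captured by the *spectral volume*
$$V=\operatorname{vol}\big(\Lambda+[0,1]^d\big).$$
Our main result, Theorem 10, gives upper and lower bounds of order $\sqrt{V/m}$ for each individual encoding strategy at fixed $d$, with explicit constants and no logarithmic factors.

As an example, take $d=1$ and $N$ gates generated by $a_jZ/2$, with rationally independent $a_j\in[1,2]$. Then
$$|\Omega|=3^N,\qquad |\Lambda|=2^N,\qquad N+1\le V\le 2N+1.$$
Counting either set gives an exponential bound on the sample complexity. The true sample complexity is linear in $N$.

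The upper bound uses the fact that the circuit prepares a normalized state for every real input, including inputs outside the data domain. This places its amplitudes in a ball of a suitable Hilbert space. A Gaussian averaging argument then passes from amplitudes to expectation values at a cost independent of the circuit width. The lower bound comes from circuits that interpolate arbitrary labels on many inputs.

### 1.1 Structure of this work

Section 2 introduces the learning problem and our questions. Section 3 defines the model classes and the spectral volume, and Section 4 reviews related work. Section 5 proves upper and lower bounds for band-limited families of states. Section 6 applies them to PQCs and compares encoding strategies. Sections 7 and 8 discuss and summarize the results. The classical facts we use are stated in Appendix A.

## 2 Motivation: Generalization gaps and optimal sample complexities

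Let $\mathcal X=[0,2\pi)^d$, and let $S=((x_j,y_j))_{j=1}^m$ be drawn i.i.d. from an unknown distribution $P$ on $\mathcal X\times\mathbb R$. Throughout, the loss $\ell:\mathbb R\times\mathbb R\to[0,c]$ is measurable and $L$-Lipschitz in its second argument. The risk and the empirical risk of $f$ are
$$R(f)=\mathbb E_P\,\ell(y,f(x)),\qquad \hat R_S(f)=\frac1m\sum_{j=1}^m\ell(y_j,f(x_j)).$$
For a hypothesis class $\mathcal F$, we study the *worst-case generalization gap* and the *minimax excess risk*,
$$\mathsf G_m(\mathcal F)=\sup_P\ \mathbb E\sup_{f\in\mathcal F}\big(R(f)-\hat R_S(f)\big),\qquad
\mathsf E_m(\mathcal F)=\inf_{\mathcal A}\sup_P\Big(\mathbb E\,R(\mathcal A(S))-\inf_{f\in\mathcal F}R(f)\Big).$$
The learning algorithm $\mathcal A$ may be randomized and may output functions outside $\mathcal F$. Our classes are subsets of the separable space $C([0,2\pi]^d)$, so suprema over $f$ can be taken over countable sets.

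If $\hat f$ minimizes $\hat R_S$ over $\mathcal F$ up to $\eta$, then $\mathbb E\hat R_S(\hat f)\le\inf_fR(f)+\eta$. Letting $\eta\to0$ gives
$$\mathsf E_m(\mathcal F)\le \mathsf G_m(\mathcal F).\tag{1}$$
A lower bound requires a specific loss, since constant losses are allowed above. We use the truncated absolute loss
$$\ell_*(y,z)=L\min\{|y-z|,B\},$$
where $B>0$ will bound the norm of the observable.

Structural risk minimization selects a model by adding a generalization bound to the training error [5]. If the bound is much looser for some encodings than for others, it distorts this selection. We therefore ask:

*(a) Which property of a given encoding strategy determines its generalization gap?*

*(b) Exactly which strategies allow learning from polynomially many samples?*

## 3 Model classes and their amplitude spectra

We use the circuit model of Ref. [1]. An encoding strategy $\mathcal D$ assigns to each coordinate $x^{(i)}$ a list of Hamiltonians $H^{(i)}_1,\dots,H^{(i)}_{N_i}$, and $N=\sum_iN_i$. A circuit with strategy $\mathcal D$ applies the gates $\exp(-\mathrm i x^{(i)}H^{(i)}_j)$ in some order, interleaved with unitaries that do not depend on $x$. It prepares a state $\psi(x)$ and outputs
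$$f(x)=\langle\psi(x)|M|\psi(x)\rangle.\tag{2}$$
We write $\mathcal F^B_{\mathcal D}$ for the class of all such functions with $\|M\|\le B$, for any number of qubits and any interleaved unitaries. By dilation, this includes circuits with data-independent noise channels.

**Definition 1 (Amplitude spectrum and spectral volume).** The amplitude spectrum of $\mathcal D$ is $\Lambda=\Lambda_1\times\dots\times\Lambda_d$, where
$$\Lambda_i=\operatorname{spec}(H^{(i)}_1)+\dots+\operatorname{spec}(H^{(i)}_{N_i}).$$
The spectral volume of a nonempty compact set $\Gamma\subset\mathbb R^d$ is $V(\Gamma)=\operatorname{vol}(\Gamma+[0,1]^d)$. We abbreviate $V=V(\Lambda)$, $V_i=V(\Lambda_i)$ and $W_i=\max\Lambda_i-\min\Lambda_i$.

The frequency set of Ref. [1] is $\Omega=\Lambda-\Lambda$. The definitions give
$$V=\prod_iV_i\le|\Lambda|\le|\Omega|,\qquad 1+\min\{W_i,1\}\le V_i\le1+W_i.\tag{3}$$
We say that $\mathcal D$ has *integer frequencies* if $\Omega\subset\mathbb Z^d$. In that case $V=|\Lambda|$.

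Let $E_\Gamma$ be the space of finite complex linear combinations of the functions $e^{-\mathrm i\lambda\cdot x}$ with $\lambda\in\Gamma$. We call $\psi:\mathbb R^d\to\mathbb C^k$ a *$\Gamma$-band-limited state family* if its coordinates lie in $E_\Gamma$ and $\|\psi(x)\|=1$ for all $x\in\mathbb R^d$. Let $\mathcal Q^B_\Gamma$ consist of the functions (2) obtained from all such families, for all $k$ and all Hermitian $M$ with $\|M\|\le B$. Inserting the spectral decomposition of each encoding gate shows that
$$\mathcal F^B_{\mathcal D}\subseteq\mathcal Q^B_\Lambda.\tag{4}$$

## 4 Prior and related work

### 4.1 Encoding-independent bounds

Many bounds are expressed through the trainable part of the circuit. They use the number of trainable gates [6], PAC-Bayesian quantities [7], or margins and parameter counts [8]. These complement our results, in which the trainable part is unrestricted. Ref. [9] states an encoding-independent bound for circuits without re-uploading. Theorem 10 shows that no bound of that form holds for the classes studied here.

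### 4.2 Encoding-dependent bounds

The closest work is Ref. [1]. Sen and Mukherjee [10] give a Rademacher bound $B\sqrt{|\Omega|/m}$, without a logarithm, for the re-uploading models they consider. Senge [11] reports that it is tight up to a factor of two for single-qubit circuits with a scalar input.

Banchi, Pereira and Pirandola [12] bound the generalization error for a *fixed* embedding by a Rényi mutual information. For pure states, their complexity parameter is at most the dimension of the span of the states, and hence at most $|\Lambda|$. This is the closest precedent for using the amplitude spectrum. With re-uploading, however, the embedding is itself trained, so a bound must hold for all embeddings at once.

Berberich et al. [13] treat trainable encodings through a Lipschitz constant determined by the norms of the generators. Barthe and Pérez-Salinas [14] observe that non-harmonic generators can make the spectrum dense without much changing the envelope of the frequency profile. We are not aware of an earlier two-sided characterization for general real spectra.

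### 4.3 Origins of the methods

Bounding the power of a circuit through the span of its amplitudes is familiar from query complexity [15]. That the measure of a spectrum counts degrees of freedom goes back to sampling theory, notably to Landau [16]. Our dominating measures are an instance of Pietsch domination [17], and we construct them with Selberg's majorant from the large sieve [18, 19].

Writing a Euclidean norm as a Gaussian average is a standard device. Here it replaces vector contraction [20], whose direct use would introduce the dimension of the state. The lower bound uses the pretty good measurement [21], a Gram matrix estimate as in Montanaro's work [22], and Assouad's method [23].

## 5 Generalization bounds for band-limited state families

For the upper bound, we control the empirical Rademacher complexity
$$\hat{\mathcal R}_S(\mathcal F)=\frac1m\,\mathbb E_\sigma\sup_{f\in\mathcal F}\sum_{j=1}^m\sigma_jf(x_j),$$
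where the $\sigma_j$ are independent uniform signs. We do so through the following quantity.

**Definition 2 (Dominating measures).** A finite Borel measure $\nu$ on $\mathbb R^d$ *dominates* $\Gamma$ if
$$|u(x)|^2\le\|u\|_\nu^2:=\int|u|^2\,d\nu\qquad\text{for all }u\in E_\Gamma,\ x\in\mathcal X.$$
We write $\chi(\Gamma)$ for the infimum of the masses $\nu(\mathbb R^d)$ of such measures.

For the lower bound, let $p$ be a probability distribution on a finite set $\Lambda\subset\mathbb R^d$, and put
$$\psi_p(x)=\sum_{\lambda}\sqrt{p_\lambda}\,e^{-\mathrm i\lambda\cdot x}|\lambda\rangle.$$
Let $\mathcal F_p^B$ be the class of functions (2) with $\psi=\psi_p$ and $\|M\|\le B$. For a probability measure $\mu$ on $\mathcal X$ with characteristic function $\hat\mu$, define the *mean overlap*
$$\operatorname{ov}(p,\mu)=\mathbb E_{x,x'\sim\mu}|\langle\psi_p(x)|\psi_p(x')\rangle|^2=\sum_{\lambda,\lambda'}p_\lambda p_{\lambda'}|\hat\mu(\lambda-\lambda')|^2,\tag{5}$$
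where $x$ and $x'$ are independent. We will relate both $\chi$ and $1/\operatorname{ov}$ to the spectral volume.

### 5.1 Upper bounds via dominating measures

**Lemma 3 (Rademacher complexity of band-limited state families).** For all $x_1,\dots,x_m\in\mathcal X$,
$$\hat{\mathcal R}_S(\mathcal Q_\Gamma^B)\le4B\sqrt{\frac{\pi\,\chi(\Gamma)}{m}}.$$

*Proof.* Let $\nu$ dominate $\Gamma$, and write $|\nu|$ for its mass. We first treat scalar functions. Define
$$Y(\sigma)=\sup_{u\in E_\Gamma,\ \|u\|_\nu\le1}\ \sum_j\sigma_j|\operatorname{Re}u(x_j)|\ \ge0.$$
By domination, evaluation at $x_j$ is a well-defined functional of norm at most one on the image of $E_\Gamma$ in $L^2(\nu)$. Thus $u(x_j)=\langle k_j,u\rangle_\nu$ for some $k_j\in L^2(\nu)$ with $\|k_j\|_\nu\le1$. Contraction (Lemma 13) removes the absolute values, and we get
$$\mathbb E_\sigma Y(\sigma)\le\mathbb E_\sigma\Big\|\sum_j\sigma_jk_j\Big\|_\nu\le\sqrt m.\tag{6}$$
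By homogeneity,
$$\sum_j\sigma_j|\operatorname{Re}u(x_j)|\le Y(\sigma)\,\|u\|_\nu\qquad\text{for all }u\in E_\Gamma.\tag{7}$$
If $\|u\|_\nu=0$, both sides vanish.

Now let $f\in\mathcal Q^B_\Gamma$ be given by $\psi$ and $M$, and set
$$\varphi(x)=\sqrt{(I+M/B)/2}\;\psi(x).$$
Then $f=2B\|\varphi\|^2-B$. The coordinates $\varphi_a$ lie in $E_\Gamma$, and $\|\varphi(x)\|\le1$ on all of $\mathbb R^d$.

Let $u_g=\sum_a(g_a+\mathrm ig'_a)\varphi_a\in E_\Gamma$, where all $g_a,g_a'$ are independent real standard Gaussians. For each $x$, the variable $\operatorname{Re}u_g(x)$ is a centered Gaussian of variance $\|\varphi(x)\|^2$. Therefore
$$\mathbb E_g|\operatorname{Re}u_g(x)|=\sqrt{2/\pi}\,\|\varphi(x)\|,\qquad \mathbb E_g\|u_g\|_\nu^2=2\int\|\varphi\|^2d\nu\le2|\nu|.$$
Applying (7) to $u_g$ and averaging over $g$ gives
$$\sum_j\sigma_j\|\varphi(x_j)\|\le\sqrt{\pi/2}\;Y(\sigma)\,\mathbb E_g\|u_g\|_\nu\le\sqrt{\pi|\nu|}\;Y(\sigma).$$
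The right-hand side does not depend on $\psi$, on $M$, or on their dimension.

The map $t\mapsto2Bt^2-B$ is $4B$-Lipschitz on $[0,1]$. A second contraction, together with (6), yields
$$m\,\hat{\mathcal R}_S(\mathcal Q^B_\Gamma)\le4B\,\mathbb E_\sigma\sup_\varphi\sum_j\sigma_j\|\varphi(x_j)\|\le4B\sqrt{\pi|\nu|m}.$$
Taking the infimum over $\nu$ completes the proof. ∎

We next construct dominating measures of small mass. They are supported partly outside $\mathcal X$, which is why we require normalization on all of $\mathbb R^d$.

**Lemma 4 (Mass of dominating measures).** Let $\Gamma\subset\mathbb R^d$ be nonempty and compact.

(a) For every $s>0$,
$$\chi(\Gamma)\le(1+1/s)^d\operatorname{vol}(\Gamma+[0,s]^d).$$
In particular, $\chi(\Gamma)\le2^dV(\Gamma)$ and $\chi(\Gamma)\le|\Gamma|$.

(b) If $d=1$ and $\Gamma$ has diameter $W$, then $\chi(\Gamma)\le\min\{(1+\sqrt W)^2,\ 1+\pi W\}$.

(c) If $\Gamma=\Gamma_1\times\dots\times\Gamma_d$, then $\chi(\Gamma)\le\prod_i\chi(\Gamma_i)\le V(\Gamma)^\pi$.

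*Proof.* (a) Let $w(x)=\prod_iw_s(x^{(i)})$, where $w_s$ is Selberg's window from Lemma 15. Put $A=\Gamma+[-s/2,s/2]^d$. For $u\in E_\Gamma$, we have
$$u(x)w(x)=\int_Ae^{-\mathrm i\xi\cdot x}h(\xi)\,d\xi$$
for some $h\in L^2(A)$. Since $|w|\ge1$ on $\mathcal X$, Cauchy–Schwarz and Plancherel give, for $x\in\mathcal X$,
$$|u(x)|^2\le\operatorname{vol}(A)\|h\|_2^2=\frac{\operatorname{vol}(A)}{(2\pi)^d}\int_{\mathbb R^d}|u(t)|^2|w(t)|^2\,dt.$$
The measure on the right has mass $\operatorname{vol}(A)(1+1/s)^d$. Choosing $s=1$ gives $2^dV(\Gamma)$. For finite $\Gamma$, the mass is at most $|\Gamma|(1+s)^d$, and we let $s\to0$.

(b) The case $W=0$ follows from $\chi(\Gamma)\le|\Gamma|$. For $W>0$, part (a) gives $\chi(\Gamma)\le(1+1/s)(W+s)$, and $s=\sqrt W$ gives the first bound.

For the second bound, translating $\Gamma$ does not change $|u|$, so assume $\Gamma\subseteq[-b,b]$ with $b=W/2$. Integrate $(|u|^2)'$ from each endpoint of $[0,2\pi]$ to $x$, and average the two resulting inequalities. This gives
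$$
\begin{aligned}
|u(x)|^2&\le\frac{|u(0)|^2+|u(2\pi)|^2}{2}+\int_0^{2\pi}|u||u'|\,dt\\
&\le\frac{|u(0)|^2+|u(2\pi)|^2}{2}+\frac b2\int_0^{2\pi}\Big(|u|^2+\frac{|u'|^2}{b^2}\Big)dt.
\end{aligned}
$$
By Riesz's formula (Lemma 16) and Jensen's inequality,
$$|u'(t)|^2/b^2\le\sum_kq_k|u(t+t_k)|^2,\qquad\text{where }\sum_kq_k=1.$$
Substituting this bound produces a dominating measure of mass $1+2\pi b=1+\pi W$.

(c) Fixing all variables but the $i$-th in $u\in E_\Gamma$ leaves an element of $E_{\Gamma_i}$. Applying domination one coordinate at a time shows that a product of dominating measures dominates $\Gamma$. This proves the first inequality.

If $\Gamma_i$ has diameter $W\le1$, then $V(\Gamma_i)=1+W$. By (b) and Bernoulli's inequality, $\chi(\Gamma_i)\le1+\pi W\le V(\Gamma_i)^\pi$. Otherwise $V(\Gamma_i)\ge2$, and (a) gives $\chi(\Gamma_i)\le2V(\Gamma_i)\le V(\Gamma_i)^\pi$. ∎

**Theorem 5 (Generalization bound for band-limited state families).** For every $P$ and $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal Q_\Gamma^B$ satisfy
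$$R(f)-\hat R_S(f)\le15LB\sqrt{\frac{\chi(\Gamma)}m}+c\sqrt{\frac{\log(1/\delta)}{2m}}.$$
Moreover, $\mathsf G_m(\mathcal Q^B_\Gamma)\le15LB\sqrt{\chi(\Gamma)/m}$.

*Proof.* By Lemmas 3 and 13, the functions $(x,y)\mapsto\ell(y,f(x))$ have empirical Rademacher complexity at most $4LB\sqrt{\pi\chi(\Gamma)/m}$ on every sample. Apply Lemma 14 and use $8\sqrt\pi<15$. ∎

### 5.2 Lower bounds via interpolation

A small mean overlap allows the observable to fit arbitrary labels on many inputs.

**Lemma 6 (Interpolation).** Suppose $\operatorname{ov}(p,\mu)\le1/K$ for some $K>0$. There are $n\ge K/12$ distinct points $x_1,\dots,x_n\in\mathcal X$ such that, for every $y\in[-B/2,B/2]^n$, some $f\in\mathcal F_p^B$ satisfies $f(x_k)=y_k$ for all $k$.

*Proof.* Draw $n_0=\lceil K/6\rceil$ independent points from $\mu$, and let $G_{jk}=\langle\psi_p(x_j)|\psi_p(x_k)\rangle$. For each $k$,
$$\mathbb E\sum_{j\ne k}|G_{jk}|^2\le\frac{n_0-1}K<\frac16.$$
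By Markov's inequality, this sum is at most $1/3$ with probability at least $1/2$. Some outcome therefore has $n\ge n_0/2$ indices with this property. Keep only those points, and let $G$ now denote their Gram matrix. The points are distinct, and
$$G_{kk}=1,\qquad(G^2)_{kk}\le4/3.$$

Let $C=\sqrt G$ and $Q_{kj}=|C_{jk}|^2$. Each row of $Q$ sums to $G_{kk}=1$. Hölder's inequality for the spectral measure of $C$ in the $k$-th basis vector gives
$$1=(C^2)_{kk}\le(C_{kk})^{2/3}\big((C^4)_{kk}\big)^{1/3}.$$
Hence $Q_{kk}\ge3/4$. It follows that $\|I-Q\|_{\infty\to\infty}\le1/2$, so $Q$ is invertible with $\|Q^{-1}\|_{\infty\to\infty}\le2$.

Let $A$ have columns $\psi_p(x_k)$, and let $A=UC$ be its polar decomposition. Then $\|U\|\le1$ and $U^\dagger A=C$. Set
$$a=Q^{-1}y,\qquad M=U\operatorname{diag}(a)U^\dagger.$$
We have $\|M\|\le\|a\|_\infty\le B$ and $f(x_k)=\sum_ja_j|C_{jk}|^2=y_k$. ∎

**Lemma 7 (Mean overlap and spectral volume).** Let $\Lambda=\Lambda_1\times\dots\times\Lambda_d$ be finite, with spectral volume $V$. For each of the following values of $K$, there are $p$ and $\mu$ with $\operatorname{ov}(p,\mu)\le1/K$ and $|\operatorname{supp}p|\le V^2$:

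(a) $K=|\Lambda'|$, for any nonempty $\Lambda'\subseteq\Lambda$ with $\Lambda'-\Lambda'\subset\mathbb Z^d$;

(b) $K=(3/8)^dV$;

(c) $K=\tfrac34\sqrt V$.

*Proof.* (a) Take $p$ uniform on $\Lambda'$ and $\mu$ uniform on $\mathcal X$. The off-diagonal terms of (5) vanish. Also, $|\Lambda'|=V(\Lambda')\le V$.

For (b) and (c), we use product distributions over disjoint blocks of coordinates. Overlaps, support sizes and volumes all multiply over the blocks.

(b) In $\Lambda_i$, start from $\lambda_1=\min\Lambda_i$. Let $\lambda_{k+1}$ be the smallest element that is at least $\lambda_k+1$, for as long as one exists. Suppose this selects $r_i$ points. The intervals $[\lambda_k,\lambda_k+1)$ are disjoint and cover $\Lambda_i$, so
$$r_i\le V_i\le2r_i.$$
Take $p_i$ uniform on the selected points and $\mu_i$ uniform on $[0,2\pi)$. Since $|\hat\mu_i(\omega)|^2\le(\pi\omega)^{-2}$ and $|\lambda_k-\lambda_l|\ge|k-l|$,
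$$\operatorname{ov}(p_i,\mu_i)\le\frac1{r_i}\Big(1+\frac2{\pi^2}\sum_{k\ge1}\frac1{k^2}\Big)=\frac4{3r_i}\le\frac8{3V_i}.\tag{8}$$
Multiplying over $i$ proves (b).

(c) We need a second construction. Let $J$ be a block of coordinates with $W_J:=\sum_{i\in J}W_i>1/2$. Take $p_J$ uniform on the two points $(\min\Lambda_i)_{i\in J}$ and $(\max\Lambda_i)_{i\in J}$. Take $\mu_J$ uniform on $0$ and $(\pi/W_J)(1,\dots,1)$, both of which lie in the data domain. The two encoded states are orthogonal, so the overlap is $1/2$. By (3), the block volume $V_J=\prod_{i\in J}V_i$ exceeds $3/2$. Hence the support size is at most $V_J^2$.

Now partition the coordinates as follows.

- A coordinate with $r_i\ge3$ forms its own block, with the distributions from (b). If $r_i\ge4$, its overlap is at most $4/(3r_i)\le(2r_i)^{-1/2}\le V_i^{-1/2}$. If $r_i=3$, it is at most $(1+2/\pi^2)/3<6^{-1/2}\le V_i^{-1/2}$.
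- A coordinate with $r_i\le2$ and $W_i>1/2$ forms its own block, with the two-point construction. Here $V_i\le4$, so the overlap is at most $V_i^{-1/2}$.
- The remaining coordinates have $W_i\le1/2$. Group them greedily into blocks with $1/2<W_J\le1$, leaving at most one block with $W_J\le1/2$. Each full block has $V_J\le e^{W_J}<4$, so the two-point construction gives overlap at most $V_J^{-1/2}$. On the leftover block, use point masses. Its overlap is $1\le e^{1/4}V_J^{-1/2}$.

The total overlap is at most $e^{1/4}V^{-1/2}\le\frac43V^{-1/2}$. ∎

**Theorem 8 (Minimax lower bound).** Suppose $\operatorname{ov}(p,\mu)\le1/K$ and $\mathcal F\supseteq\mathcal F_p^B$. For the loss $\ell_*$ and all $m\ge1$,
$$\mathsf E_m(\mathcal F)\ge\frac{LB}{42}\min\Big\{1,\sqrt{K/m}\Big\}.$$

*Proof.* Take the $n$ points of Lemma 6, and put $\eta=\frac13\min\{1,\sqrt{n/m}\}$. For $\tau\in\{\pm1\}^n$, let $P_\tau$ choose one of the $x_k$ uniformly. Its label is $\tau_kB/2$ with probability $(1+\eta)/2$ and $-\tau_kB/2$ otherwise. By Lemma 6, $\mathcal F$ contains a function of risk $(1-\eta)LB/2$.

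Every prediction $z$ satisfies
$$\ell_*(B/2,z)+\ell_*(-B/2,z)\ge LB.\tag{9}$$
The conditional risk of predicting $z$ at $x_k$ is therefore at least $(1-\eta)LB/2+\eta\,\ell_*(\tau_kB/2,z)$. Thus any function $h$ has excess risk at least
$$\frac\eta n\sum_{k=1}^n\ell_*(\tau_kB/2,h(x_k)).\tag{10}$$

If $\tau$ and $\tau'$ differ only in position $k$, then
$$\operatorname{KL}(P_\tau^m\|P_{\tau'}^m)=\frac{m\eta}n\log\frac{1+\eta}{1-\eta}\le\frac{3m\eta^2}n\le\frac13.$$
By Pinsker's inequality, the total variation distance is less than $1/2$. Let $h=\mathcal A(S)$. Integrating (9) against the minimum of the two sample distributions gives
$$\mathbb E_\tau\,\ell_*(\tau_kB/2,h(x_k))+\mathbb E_{\tau'}\,\ell_*(\tau'_kB/2,h(x_k))\ge LB/2.$$
The expectation of (10), averaged over $\tau$, is therefore at least $\eta LB/4$. The claim follows from $n\ge K/12$ and $12\sqrt{12}<42$. ∎

## 6 Matching encoding-dependent bounds for parametrized quantum circuits

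The upper bound transfers to PQCs by (4). To transfer the lower bound, we prepare $\psi_p$ with the prescribed encoding gates.

**Lemma 9 (Realization by a circuit).** If $p$ is supported on the amplitude spectrum of $\mathcal D$, then $\mathcal F_p^B\subseteq\mathcal F^B_{\mathcal D}$. Any prescribed order and placement of the encoding gates can be used. It suffices to add $\lceil\log_2|\operatorname{supp}p|\rceil+1$ qubits and to measure the fixed observable $BZ$ on one of them.

*Proof.* Number the encoding gates by $t=1,\dots,N$ in the order of application, and regard them as acting on a common work register. For each $\lambda\in\operatorname{supp}p$, choose a unit eigenvector $v_{\lambda,t}$ of the $t$-th Hamiltonian, such that the eigenvalues belonging to coordinate $i$ sum to the $i$-th entry of $\lambda$. This is possible by Definition 1.

Using a label register, prepare $\sum_\lambda\sqrt{p_\lambda}\,|\lambda\rangle|v_{\lambda,1}\rangle$. After gate $t$, apply a unitary controlled on $\lambda$ that maps $v_{\lambda,t}$ to $v_{\lambda,t+1}$, where $v_{\lambda,N+1}=|0\rangle$. The final state is $\psi_p(x)\otimes|0\rangle$.

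Given $M$, use one more qubit to implement the isometry
$$\phi\mapsto\sqrt{(I+M/B)/2}\,\phi\otimes|0\rangle+\sqrt{(I-M/B)/2}\,\phi\otimes|1\rangle.$$
The expectation of $BZ$ on that qubit is $\langle\psi_p(x)|M|\psi_p(x)\rangle$. ∎

We can now answer question (a).

**Theorem 10 (The spectral volume determines generalization).** Let $\mathcal D$ be any encoding strategy, with arbitrary real spectra. Define
$$V_+=\min\{2^dV,\ V^\pi,\ |\Lambda|\},\qquad V_-=\max\{(3/8)^dV,\ \tfrac34\sqrt V\}.$$
If $\mathcal D$ has integer frequencies, take $V_+=V_-=V$ instead.

(a) For every $L$-Lipschitz loss with values in $[0,c]$, every $P$ and every $\delta\in(0,1)$, with probability at least $1-\delta$, all $f\in\mathcal F^B_{\mathcal D}$ satisfy
$$R(f)-\hat R_S(f)\le15LB\sqrt{\frac{V_+}m}+c\sqrt{\frac{\log(1/\delta)}{2m}}.$$

(b) For the loss $\ell_*$ and every $m\ge1$,
$$\frac{LB}{42}\min\Big\{1,\sqrt{\frac{V_-}m}\Big\}\ \le\ \mathsf E_m(\mathcal F_{\mathcal D}^B)\ \le\ \mathsf G_m(\mathcal F_{\mathcal D}^B)\ \le\ 15LB\min\Big\{1,\sqrt{\frac{V_+}m}\Big\}.$$
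The lower bound already holds for circuits with $\lceil2\log_2V\rceil+1$ ancilla qubits and a fixed single-qubit observable.

*Proof.* Lemma 4 gives $\chi(\Lambda)\le V_+$, where we use $|\Lambda|=V$ for integer frequencies. The upper bounds follow from (4), Theorem 5 and $0\le\ell_*\le LB$. The middle inequality is (1). The lower bound follows from Lemma 7, Lemma 9 and Theorem 8. ∎

Since $V_+\le|\Omega|$, part (a) implies the PQC bounds of Ref. [1], without their logarithmic factors or their integrality assumption. Solving part (b) for $m$ answers question (b).

**Corollary 11 (Sample complexity).** For the loss $\ell_*$ and $0<\varepsilon<LB/42$, the smallest $m$ with $\mathsf E_m(\mathcal F^B_{\mathcal D})\le\varepsilon$ satisfies
$$\Big(\frac{LB}{42\varepsilon}\Big)^2V_-\ \le\ m\ \le\ \Big\lceil\Big(\frac{15LB}{\varepsilon}\Big)^2V_+\Big\rceil.$$
The same holds for $\mathsf G_m$. In particular, a sequence of encoding strategies, with $d$ allowed to grow, has polynomial sample complexity if and only if its spectral volume is polynomially bounded.

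Because Theorem 5 allows a continuum of frequencies, it also covers encodings chosen after seeing the data.

**Corollary 12 (Trainable encoding Hamiltonians).** Fix $N_1,\dots,N_d$ and $h>0$. With probability at least $1-\delta$, simultaneously for all strategies $\mathcal D$ with these gate counts and $\|H_j^{(i)}\|\le h$, and all $f\in\mathcal F_{\mathcal D}^B$,
$$R(f)-\hat R_S(f)\le\frac{15LB}{\sqrt m}\min\Big\{\Big(1+\sqrt{2hN/d}\Big)^{d},\ \Big(1+2\pi hN/d\Big)^{d/2}\Big\}+c\sqrt{\frac{\log(1/\delta)}{2m}}.$$

*Proof.* All these amplitude spectra lie in $\Gamma=\prod_i[-hN_i,hN_i]$. Apply Theorem 5 and Lemma 4(b, c). Then use the concavity of $\log(1+\sqrt t)$ and $\log(1+t)$ to replace each $N_i$ by $N/d$. ∎

### 6.1 Comparison of data-encoding strategies

We now evaluate the bounds for the strategies considered in Ref. [1]. Upper bounds on $\chi$ and admissible values of $K$ in Theorem 8 both multiply over coordinates. It therefore suffices to consider one coordinate, encoded by $n\ge1$ gates. All values of $K$ below come from Lemma 7(a).

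**Hamiltonians of bounded norm.** If all norms are at most $h$, then $\chi(\Lambda_i)\le(1+\sqrt{2hn})^2$. Conversely, repeat a Hamiltonian with spectrum $\{k/n-h:k=0,\dots,\lfloor2hn\rfloor\}$. Then $\Lambda_i$ contains the points $k-hn$, which gives $K=1+\lfloor2hn\rfloor$. The ratio of these two quantities tends to one as $hn\to\infty$.

**Pauli encodings.** For non-identity Pauli strings, $\Lambda_i=\{-n,-n+2,\dots,n\}$. Hence $V_i=n+1$.

**Different $\kappa$-local Hamiltonians.** Each Hamiltonian acts on at most $\kappa$ qubits, so $|\Lambda_i|\le2^{\kappa n}$. The integer spectra $2^{\kappa(j-1)}\{0,\dots,2^\kappa-1\}$, for $j=1,\dots,n$, attain this bound.

**Repeated Hamiltonians.** Let the repeated Hamiltonian have spectrum $A=\{a_1,\dots,a_r\}$ of diameter $\Delta>0$. Then $\Lambda_i$ contains an arithmetic progression with $n+1$ terms and step $\Delta$, so
$$1+n\min\{\Delta,1\}\le V_i\le1+n\Delta.$$
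Thus $V_i$ grows linearly in $n$ for every fixed non-scalar Hamiltonian.

For a bound independent of $\Delta$, counting multisets gives $|\Lambda_i|\le\binom{n+r-1}{r-1}$. By uniqueness of expansions in base $n+1$, equality holds for
$$A=\{0\}\cup\{(n+1)^k:0\le k\le r-2\}.\tag{11}$$

Finally, suppose we know only that $|A-A|\le2T+1$. Let $q$ be the largest integer with $q(q+1)\le2T$. We show that $|\Lambda_i|=O_T(n^q)$, using the universal Freiman model of $A$ [24].

Let $U\subseteq\mathbb Q^r$ be spanned by the vectors $e_k-e_l-e_{k'}+e_{l'}$ for which $a_k-a_l=a_{k'}-a_{l'}$. Let $\tilde A$ be the image of $\{e_1,\dots,e_r\}$ in $\mathbb Q^r/U$. The linear map $e_k\mapsto a_k$ vanishes on $U$, so $\Lambda_i$ is an image of the $n$-fold sumset of $\tilde A$. By construction, $|\tilde A-\tilde A|\le2T+1$.

If $\tilde A$ has affine dimension $q'$, then $q'+1$ affinely independent points of $\tilde A$ have $q'(q'+1)$ distinct nonzero differences. Hence $q'\le q$. The $n$-fold sumset lies in a box of side $O(n)$ in a translate of a lattice of rank $q'$, so it has $O(n^q)$ elements. Since $r\le T+1$, only finitely many pairs $(r,U)$ occur, and the constant depends on $T$ alone. The spectrum (11) with $r=q+1$ shows that the exponent $q$ is optimal.

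**Table 1.** Complexity per data coordinate for $n$ encoding gates. The last column is attained by some strategy of the given type. The generalization bounds scale with the square root of the product over coordinates.

| Encoding strategy | Frequency count in Ref. [1] | Upper bound on $\chi(\Lambda_i)$ | Attained $K$ |
|---|---|---|---|
| Norms at most $h$ | not treated | $(1+\sqrt{2hn})^2$ | $1+\lfloor2hn\rfloor$ |
| Pauli strings | $2n+1$ | $n+1$ | $n+1$ |
| Repeated, at most $2T+1$ frequencies | $O(n^{2T-1})$ | $O_T(n^q)$, with $q<\sqrt{2T}$ | $\binom{n+q}{q}$ |
| Repeated, $\kappa$-local | $O(n^{2^{\kappa+1}-1})$ | $\binom{n+2^\kappa-1}{2^\kappa-1}$ | $\binom{n+2^\kappa-1}{2^\kappa-1}$ |
| Different, $\kappa$-local | $O(4^{\kappa n})$ | $2^{\kappa n}$ | $2^{\kappa n}$ |

The first row applies regardless of locality and of the number of distinct eigenvalues. At fixed $d$, a sample complexity exponential in $N$ therefore requires encoding Hamiltonians of exponentially large norm.

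## 7 Discussion

Theorem 10 suggests using the spectral volume in structural risk minimization. It can be computed without listing $\Lambda$. Start from $[0,1]$, add the spectra for coordinate $i$ one at a time, and merge overlapping intervals. Every intermediate set has at most $V_i$ components, because each component has length at least one and the total length never decreases.

The volume also describes the effect of rescaling the data. Multiplying all inputs by $t>0$ replaces $V$ by $V(t\Lambda)$. This tends to $1$ as $t\to0$ and equals $|\Lambda|$ for large $t$. Counting the amplitude spectrum is thus accurate when the data range is large enough to resolve all its elements.

For non-integer spectra and growing $d$, our two bounds do not match up to a universal constant. They satisfy $V_+/V_-\le(16/3)^d$ and are polynomially related. Some factor exponential in $d$ is necessary in an upper bound proportional to $V$. Indeed, one gate generated by $0.3Z$ per coordinate has $V=1.6^d$, while the two-point construction in Lemma 7 gives $K=2^d$. Finding an explicit quantity that is accurate up to universal constants for all spectra remains open.

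Our lower bounds concern unrestricted trainable gates, worst-case distributions and the loss $\ell_*$. A small ansatz or a favourable distribution may generalize better, and a strongly convex loss may allow a faster excess-risk rate. As proposed in Ref. [1], encoding-dependent bounds can be combined with bounds for the trainable part by a union bound. It would be interesting to determine the joint dependence on the spectral volume and the number of trainable gates.

## 8 Conclusion

We have characterized the worst-case generalization gap and the minimax excess risk of PQCs with a given encoding in terms of its spectral volume. The characterization is tight up to constants for all real spectra at fixed data dimension, and for integer frequencies in every dimension. In all cases, it identifies exactly the strategies with polynomial sample complexity. It also gives the optimal growth in the number of gates for each encoding family of Ref. [1], and its upper bound extends to trainable encoding Hamiltonians.

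## Appendix A: Auxiliary results from learning theory and Fourier analysis

**Lemma 13 (Contraction; [5, Lemma 5.7]).** Let $I\subseteq\mathbb R$ be an interval, let $A\subseteq I^m$ be nonempty and bounded, and let $\phi_1,\dots,\phi_m:I\to\mathbb R$ be $L$-Lipschitz. Then
$$\mathbb E_\sigma\sup_{a\in A}\sum_j\sigma_j\phi_j(a_j)\le L\,\mathbb E_\sigma\sup_{a\in A}\sum_j\sigma_ja_j.$$

**Lemma 14 (Rademacher generalization bound; [5, Theorem 3.3 and its proof]).** Let $\mathcal G$ be a class of $[0,c]$-valued functions whose empirical Rademacher complexity is at most $\rho$ on every sample of size $m$. For i.i.d. $z_1,\dots,z_m$, put
$$\Phi=\sup_{g\in\mathcal G}\Big(\mathbb Eg-\frac1m\sum_jg(z_j)\Big).$$
Then $\mathbb E\Phi\le2\rho$. With probability at least $1-\delta$, we have $\Phi\le2\rho+c\sqrt{\log(1/\delta)/(2m)}$.

**Lemma 15 (Selberg's window; see [18, Section 1]).** For every $s>0$, there is $v\in L^2([-s/2,s/2])$ such that $w_s(x)=\int_{-s/2}^{s/2}e^{-\mathrm i\xi x}v(\xi)\,d\xi$ satisfies
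$$|w_s|\ge1\ \text{on }[0,2\pi],\qquad\int_{\mathbb R}|w_s|^2\,dx=2\pi(1+1/s).$$

Here $|w_s|^2$ is Selberg's majorant of exponential type $s$ for the indicator of $[0,2\pi]$. It has the stated form by the Fejér–Riesz factorization for entire functions [25, Theorem 7.5.1] and the Paley–Wiener theorem. For $s=1$, one can take $w_1(2\pi t)=\sin(\pi t)/(\pi t(1-t))$.

**Lemma 16 (M. Riesz's interpolation formula; see [25, Chapter 11]).** Let $b>0$ and $u\in E_{[-b,b]}$. Then
$$u'(t)=b\sum_{k\in\mathbb Z}(-1)^kq_k\,u(t+t_k),\qquad q_k=\frac4{\pi^2(2k+1)^2},\qquad t_k=\frac{(2k+1)\pi}{2b},$$
and $\sum_kq_k=1$.
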